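# A Short Proof of Corrected Feasibility and Stability Theorems for Self-Triggered Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the self-triggered distributed model predictive controller of Chen and Li for perturbed Lipschitz agents. Under their assumptions, the whole analysis is derived from one lemma, and no external result is needed. Their two theorems fail as printed, so each is proved with a correction. First, recursive feasibility is established with a safeguard that relaxes the cost constraint only where the original problem has no solution. Then, the state is shown to reach the terminal region in finite time and stay there if and only if the generator uses its one-step fallback finitely often. This covers every run on which the original stability claim is true. Finally, two scalar examples show that neither correction can be omitted.

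## 1 Introduction

Robust model predictive control (MPC) is usually analyzed by shifting the previous solution and completing it with a terminal feedback [2, 3]. The authors in [4] handle bounded disturbances through Lipschitz constraint tightening and two nested terminal sets. The authors in [5] show that a constraint on the cost can take the place of optimality.

Event-based MPC applies these tools while solving the optimal control problem (OCP) less often. Triggering rules are obtained from the costs of consecutive candidates in [6], and a distributed scheme is given in [7]. The authors in [8, 9] combine self-triggering with a shrinking prediction horizon. Building on this work, Chen and Li [1] propose an asynchronous distributed MPC (DMPC) algorithm for nonlinear multi-agent systems. Their Theorem 1 asserts recursive feasibility. Their main result, Theorem 2, asserts that each agent reaches its terminal region in finite time and is ultimately bounded.

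The proof in [1] uses four lemmas, a discrete Gronwall inequality, and two cases split into seven cost differences. It leaves finite-time entry and boundedness to [2, 7]. The companion paper [10] treats a fixed-horizon scheme in a similar way. We know of no other proof for the algorithm of [1].

Two difficulties also remain. The feasibility proof assumes that shortening the horizon does not raise the candidate's cost, but it can. The stability proof applies the decrease test even in the *fallback* branch, which the generator enters exactly when that test fails. Neither theorem is therefore true as printed. This paper makes three contributions:

i) One lemma, valid for every trigger interval, supplies all the estimates. The error bounds of [1] are values or sums of a single quantity.

ii) Recursive feasibility is proved with a safeguard that acts only where the original algorithm would halt. Finite-time entry and invariance are proved for every run with finitely many fallbacks, a condition that is also necessary. The trigger threshold itself gives a uniform decrease of the cost, so a semidefinite state weight is allowed.

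iii) A counterexample to each printed theorem is given.

The algorithm and its Lyapunov function are those of [1], and the comparison of consecutive candidates follows [1, 6]. As the argument of [1] requires, the generator is understood to stop at the first failed test (Remark 1).

*Notations:* $\|x\|$ is the Euclidean norm. For a matrix $W\ge0$, $\underline\lambda(W)$ and $\overline\lambda(W)$ are its extreme eigenvalues, $\|x\|_W=\sqrt{x^TWx}$, and $\mu_W=\overline\lambda(W)^{1/2}$. Thus $\|x\|_W\le\mu_W\|x\|$. We write $\mathcal B_W(c)=\{x:\|x\|_W\le c\}$ and $\mathcal A\ominus\mathcal B=\{x:x+\mathcal B\subseteq\mathcal A\}$. Empty sums are zero.

## 2 Preliminaries and Problem Statements

### 2.1 System Definition

The agents are dynamically decoupled, so we fix one and omit its index. It evolves by

$$x(k+1)=F(x(k),u(k))+w(k),\qquad \|w(k)\|\le\eta, \tag{1}$$

with a closed state constraint set $\mathcal X$ and a compact input constraint set $\mathcal U$. The weights are $Q\ge0$, $R>0$ and a nonzero $P\ge0$. The terminal gain is $K$, and $\overline Q=Q+K^TRK$. The terminal region is $\mathcal X^r=\mathcal B_P(r)\subseteq\mathcal X$, where $r>0$.

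**Assumption 1.** $F$ is continuous. For each $u\in\mathcal U$, the map $x\mapsto F(x,u)-x$ is $L$-Lipschitz on $\mathcal X$. The map $x\mapsto F(x,Kx)-x$ is $L_r$-Lipschitz on $\mathcal X^r$.

On these sets, $F(\cdot,u)$ and $x\mapsto F(x,Kx)$ therefore have Lipschitz constants $a=1+L$ and $b=1+L_r$.

**Assumption 2.** Every $x\in\mathcal X^r$ satisfies $Kx\in\mathcal U$ and

$$\|F(x,Kx)\|_P^2+\|x\|_{\overline Q}^2\le\|x\|_P^2. \tag{2}$$

Since $\mathcal X^r$ is a neighborhood of the origin, (2) gives $Q\le\overline Q\le P$. It also gives

$$\|F(x,Kx)\|_P\le q\|x\|_P\quad\text{on }\mathcal X^r,\qquad q=\sqrt{1-\underline\lambda(\overline Q)/\overline\lambda(P)}\le1. \tag{3}$$

### 2.2 Problem Formulation

Let $T\le\infty$ be the first time at which the state lies in $\mathcal X^r$. The controller has two modes.

1) At a trigger instant $k<T$, the agent solves an OCP with its current horizon $N$. It then selects an interval $H$ with $1\le H\le N$ and a shrinkage $\bar N$ with $0\le\bar N\le H-1$. The solution is applied until the next trigger instant $k+H$, where the horizon becomes $N-\bar N\ge1$. Initially $k=0$ and $N=N_0$.

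2) From time $T$ on, the agent applies $u=Kx$.

The aim is to show that the OCP stays feasible, that $T$ is finite, and that the state never leaves $\mathcal X^r$ afterwards.

## 3 Self-triggered DMPC Algorithm

This section restates the algorithm of [1] in compact notation and adds the safeguard.

### 3.1 DMPC Optimization Problem

A *plan* at the trigger instant $k$ consists of inputs $u_0,\dots,u_{N-1}$ and states $\hat x_0=x(k)$, $\hat x_{l+1}=F(\hat x_l,u_l)$. Its egoistic cost is

$$J^s=\sum_{l=0}^{N-1}\big(\|\hat x_l\|_Q^2+\|u_l\|_R^2\big)+\|\hat x_N\|_P^2.$$

Put

$$p=\eta\mu_P,\qquad \varepsilon_l=lpa^{l-1},\qquad \mathcal X_l=\mathcal X\ominus\mathcal B_P(\varepsilon_l).$$

The OCP minimizes $J^s+J^c$, with $J^c$ as in Section 3.2, subject to

$$u_l\in\mathcal U\ \ (0\le l<N),\qquad \hat x_l\in\mathcal X_l\ \ (1\le l<N),\qquad \|\hat x_N\|_P\le f, \tag{4}$$

$$J^s\le\gamma. \tag{5}$$

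Here $f>0$ is a design parameter, and (5) is omitted at $k=0$.

The bound $\gamma$ for the next OCP is built from the current plan. Let $\kappa_l(x)=u_l$ for $l<N$ and $\kappa_l(x)=Kx$ for $l\ge N$. Once $h$ inputs of the plan have been applied, the *candidate* $z^h$ is

$$z^h_h=x(k+h),\qquad z^h_{l+1}=F\big(z^h_l,\kappa_l(z^h_l)\big)\quad(l\ge h).$$

The subscript $l$ always refers to time $k+l$. The candidate $z^0$ extends the plan, and we write $\hat x_l=z^0_l$ for $l>N$ too. The cost of $z^h$, terminated at $m\ge N$, is

$$V_h(m)=\sum_{l=h}^{m-1}\big(\|z^h_l\|_Q^2+\|\kappa_l(z^h_l)\|_R^2\big)+\|z^h_m\|_P^2.$$

Let $\bar J_h=V_h(N+h)$, so that $\bar J_0=J^s$. Let $s_h=\|x(k+h)\|_Q^2+\|u_h\|_R^2$, and define

$$\gamma_h=\bar J_{h-1}-s_{h-1}+\Lambda_h, \tag{6}$$

where $\Lambda_h$ is given in Section 3.3. The OCP at time $k+H$ uses $\gamma=\gamma_H$.

### 3.2 Asynchronous Information Aggregation

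The neighbors $j$ of agent $i$ enter only through the cost

$$J^c=\sum_j\sum_{l=0}^{N-1}\|\hat x_l-x^{\rm ref}_{j,l}\|^2_{Q_{ij}},\qquad Q_{ij}\ge0,$$

whose references are formed from their latest messages. By compactness, a feasible OCP has a minimizer. Our proofs use only that the selected plan is feasible, so they hold for arbitrary references and communication times.

### 3.3 Self-Triggered Generator

For $1\le h\le N$ and $l\ge h$, define

$$d^h_l=\eta\,a^{\min\{l,N\}-h}\,b^{\max\{l-N,0\}},\qquad e^h_l=\sum_{j=1}^h d^j_l,$$

and put $e^0_l=0$. The number $d^h_l$ will bound the effect of the $h$-th disturbance at time $k+l$. Let

$$D_h=\sum_{l=h}^{N+h-1}\mu_{W_l}d^h_l\Big(\mu_{W_l}d^h_l+2\|\hat x_l\|_{W_l}+2\mu_{W_l}e^{h-1}_l\Big), \tag{7}$$

where $W_l=Q$ for $l<N$, $W_l=\overline Q$ for $N\le l<N+h-1$, and $W_{N+h-1}=P$.

The margins $\Lambda_h$ of [1] are enlargements of $D_h$:

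- For $h\ge2$, replace $\mu_Qe^{h-1}_l$ by $\mu_Pe^{h-1}_l$ in the terms with $l<N$.
- For $h=1$, replace $\|\hat x_N\|_P$ by $f$, and add one more term of the form (7) with $l=N$ and weight $Q$.

The last term of (7) is at least $p^2$. Hence

$$\Lambda_h\ge D_h\ge p^2. \tag{8}$$

Let $\hat N$ be the first $l\le N$ with $\|\hat x_l\|_P\le f$, and let $\bar N(h)=\min\{h-1,N-\hat N\}$. The generator has three tests:

$$f+\mu_Pe^h_N\le r, \tag{9}$$

$$q^{\,h-\bar N(h)}\big(f+\mu_Pe^h_N\big)\le f, \tag{10}$$

$$\Lambda_h\le\sigma\Big(\max\big\{\|\hat x_{h-1}\|_Q-\mu_Qe^{h-1}_{h-1},\,0\big\}^2+\|u_{h-1}\|_R^2\Big), \tag{11}$$

where $0<\sigma<1$. It returns the largest $H\le N$ such that all three hold for $h=1,\dots,H$. If (11) fails at $h=1$, it still returns $H=1$. This is the *fallback*, namely the branch $H_1=1$ of [1, (19)]. In both cases $\bar N=\bar N(H)$.

As in [1, Remark 2], tests (9) and (10) are required to hold at $h=1$. Since $N\le N_0$, this amounts to the following.

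**Assumption 3.** With $\phi=pa^{N_0-1}$, we have $f+\phi\le r$ and $q(f+\phi)\le f$.

**Algorithm 1.** At each trigger instant $k<T$:

1. Form the OCP.
2. *Safeguard:* if the horizon has just shrunk by two or more and the OCP is infeasible, replace $\gamma$ by $\gamma+f^2$.
3. Solve the OCP, compute $H$ and $\bar N$, and transmit the plan.
4. Apply the plan until time $\min\{k+H,T\}$.

From time $T$ on, apply $u=Kx$.

Only step 2 is new. Every run of the original algorithm that does not halt is also a run of Algorithm 1.

*Remark 1.* In the notation of [1], $\Lambda_1=\Upsilon$ and $\Lambda_h=\Lambda(h)$ for $h\ge2$. The quantity $\mu_Wd^h_l$ equals $\Xi_W(l-h)$ for $l\le N$ and $\Psi_W(h,l-N)$ for $l\ge N$. Also,

$$\Gamma_W(h)=\mu_We^h_h,\qquad \Phi_P(h)=\mu_Pe^h_N,\qquad \Omega_W(h,l-N)=\mu_We^{h-1}_l.$$

Two readings are taken from the proofs in [1]. First, its term $\Lambda_4$ is misprinted, and we use the form derived there, with $\Psi_P(H,H-1)$ and $\Omega_P(H,H-1)$. Second, $H$ is written there as a minimum of suprema. The argument needs the tests at $H$, and the decrease test at every step leading to it, so each supremum is taken up to the first failure.

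## 4 Analysis

Assumptions 1–3 are in force throughout this section.

### 4.1 Recursive Feasibility

Consecutive candidates obey the same recursion and differ by one disturbance. All the estimates follow from this.

**Lemma 1.** *Suppose that the plan at time $k$ satisfies (4) and that its first $h$ inputs have been applied, where $1\le h\le H$. Then:*

*(a) For $l\ge h$, $\|z^h_l-z^{h-1}_l\|\le d^h_l$, and hence $\|z^h_l-\hat x_l\|\le e^h_l$.*

*(b) For $h\le l<N$, $z^h_l\in\mathcal X_{l-h}$. For $l\ge N$, $z^h_l\in\mathcal X^r$.*

*(c) For $m\ge N+h-1$, $V_h(m)\le\gamma_h$.*

*Proof.* By (4), (3) and $f\le r$, statement (b) holds for $h=0$ and $l\ge1$. We prove (a) and (b) together by induction on $h$ and, for fixed $h$, on $l$. At $l=h$, the difference in (a) is $w(k+h-1)$, whose norm is at most $\eta=d^h_h$.

Given (a) at $l$, we obtain (b) at $l$ as follows.

- If $l<N$, put $j=l-h$. Then $z^{h-1}_l\in\mathcal X_{j+1}$ and $\|z^h_l-z^{h-1}_l\|_P\le pa^j\le\varepsilon_{j+1}-\varepsilon_j$. So $z^h_l\in\mathcal X_j$.
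- If $l=N$, then $\|z^h_N\|_P\le f+\mu_Pe^h_N\le r$ by (9).
- If $l>N$, apply (3) to $z^h_{l-1}$.

Thus $z^h_l$ and $z^{h-1}_l$ both lie in the set where Assumption 1 applies. The next step multiplies their distance by at most $a$ if $l<N$, and by at most $b$ otherwise. This is (a) at $l+1$.

By (b) and (2), $V_h(m)$ is nonincreasing for $m\ge N$. It therefore suffices to prove (c) for $m=N+h-1$. For this $m$, the numbers $V_h(m)$ and $\bar J_{h-1}-s_{h-1}$ are the same sum, evaluated along $z^h$ and $z^{h-1}$ respectively. The input costs with $l<N$ cancel, so

$$V_h(m)-(\bar J_{h-1}-s_{h-1})=\sum_{l=h}^{m}\big(\|z^h_l\|_{W_l}^2-\|z^{h-1}_l\|_{W_l}^2\big)\le D_h\le\Lambda_h.$$

The first inequality follows from (a) and $\|y\|_W^2-\|z\|_W^2\le\|y-z\|_W\big(\|y-z\|_W+2\|z\|_W\big)$. ∎

**Theorem 1.** *Suppose that the OCP is feasible at time $0$ and that $\mathcal X^r\subseteq\mathcal X_{N_0}$. At every later trigger instant there is a plan satisfying (4) whose egoistic cost is at most $\gamma$ if the preceding shrinkage is $\bar N\le1$, and at most $\gamma+f^2$ otherwise. Hence Algorithm 1, with its safeguard, is recursively feasible.*

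*Proof.* Assume inductively that the plan at time $k$ satisfies (4). At time $k+H$, take the candidate $z^H$ terminated at $m=N+H-\bar N>N$.

The input and state constraints hold by Lemma 1(b), Assumption 2, and the inclusions $\mathcal X^r\subseteq\mathcal X_{N_0}\subseteq\mathcal X_j$ for $j\le N_0$. The terminal constraint holds because (3), Lemma 1(a) and (10) give

$$\|z^H_m\|_P\le q^{H-\bar N}\big(f+\mu_Pe^H_N\big)\le f.$$

The egoistic cost is $V_H(m)$. If $\bar N\le1$, then $m\ge N+H-1$, and $V_H(m)\le\gamma_H$ by Lemma 1(c). Otherwise $m<N+H-1$, and since all cost terms are nonnegative,

$$V_H(m)\le V_H(N+H-1)+\|z^H_m\|_P^2\le\gamma_H+f^2.\qquad∎$$

### 4.2 Stability

As in [10], we follow the candidate cost at every time step. By (8) and (11), it falls by a fixed amount at each step that involves neither the fallback nor the safeguard. Let $J_0$ be the egoistic cost of the initial plan, and put $C=J_0+N_0f^2$.

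**Theorem 2.** *Under the conditions of Theorem 1, consider any run of Algorithm 1 with $\|w(k)\|\le\eta$.*

*(a) The entry time $T$ is finite if and only if the fallback is used finitely often. If it is never used and $\eta>0$, then*

$$T\le1+\frac{\sigma C}{(1-\sigma)p^2}.$$

*(b) For all $n\ge T$, $\|x(n)\|_P\le r$. If $\eta>0$, then $P>0$, so the state is also ultimately bounded in the Euclidean norm whenever $T$ is finite.*

*Proof.* (a) If $T$ is finite, there are only finitely many trigger instants. For the converse, first let $\eta=0$. Then $e^h_l=\Lambda_h=0$ and every test passes, so $H=N_0$ and $T\le N_0$.

Now let $\eta>0$ and put $\delta=(\sigma^{-1}-1)p^2>0$. For $n<T$, define $v(n)=\bar J_{n-k}\ge0$, computed from the plan at the last trigger instant $k\le n$. If $1\le h\le H$ and $k+h<T$, then

$$v(k+h)\le\gamma_h=v(k+h-1)-(s_{h-1}-\Lambda_h). \tag{12}$$

This is Lemma 1(c) for $h<H$ and constraint (5) for $h=H$, except that $f^2$ must be added when the safeguard acts. That happens fewer than $N_0$ times in total, since each occurrence follows a reduction of the horizon.

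If the fallback is not used at $k$, then (11) holds. By Lemma 1(a), its right side is at most $\sigma s_{h-1}$. With (8), this yields

$$s_{h-1}-\Lambda_h\ge(\sigma^{-1}-1)\Lambda_h\ge\delta.$$

Let $n_0$ be the time just after the last fallback, or $0$ if there is none. Summing (12) gives

$$0\le v(n)\le v(n_0)+N_0f^2-(n-n_0)\delta\qquad(n_0\le n<T). \tag{13}$$

Hence $T$ is finite. Taking $n_0=0$ and $n=T-1$ gives the stated bound.

(b) Assumption 3 gives $p\le\phi\le(1-q)(f+\phi)\le(1-q)r$. For $x\in\mathcal X^r$ and $\|w\|\le\eta$, it follows from (3) that

$$\|F(x,Kx)+w\|_P\le qr+p\le r.$$

So the state stays in $\mathcal X^r$. If $\eta>0$, then $0<p\le(1-q)r$ forces $q<1$, and therefore $P\ge\overline Q>0$. ∎

*Remark 2.* The fallback can be excluded in advance. It never occurs if

$$(N_0+1)\,\phi\,\big(\phi+2\sqrt C\big)\le\sigma\,\underline\lambda(Q)\,r^2/\mu_P^2. \tag{14}$$

Indeed, at a trigger instant preceded by no fallback, summing (12) gives $J^s\le C$. Each of the $N+1$ terms of $\Lambda_1$ is then at most $\phi(\phi+2\sqrt C)$. Since $x(k)\notin\mathcal X^r$, we also have $\|x(k)\|_Q^2\ge\underline\lambda(Q)r^2/\mu_P^2$. Thus (11) holds at $h=1$. When $Q>0$, condition (14) holds for all sufficiently small $\eta$.

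## 5 Illustrative Examples

Each example has two identical scalar agents that are neighbors of each other, with $Q_{ij}=0$ and $\mathcal X=\mathbb R$. The dynamics are linear and $K$ is stabilizing, so the smoothness and stabilizability assumptions of [1] hold as well.

**(i) Without the safeguard, recursive feasibility fails.** Take

$$F(x,u)=x/2+u,\quad \mathcal U=[0,1],\quad K=0,\quad L=L_r=1/2,$$

$$Q=R=1,\quad P=4,\quad N_0=6,\quad f=40,\quad x(0)=256.$$

Then (2) holds and $q=\sqrt3/2$. Let $r=f+\mu_Pe^3_6$, computed with $N=6$. Let $\eta>0$ be small, and let the actual disturbance be zero.

From a positive state, the zero input minimizes $J^s$. The initial plan is therefore $256,128,64,32,16,8,4$, with $\hat N=4$. As $\eta\to0$, all $e^h_l$ and $\Lambda_h$ tend to zero. So for small $\eta$, Assumption 3 holds and tests (10) and (11) pass for all $h\le6$. Test (9) passes exactly for $h\le3$. Hence $H=3$ and $\bar N=2$.

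At time $3$, the state is $32\notin\mathcal X^r$ and the horizon is $4$. Every plan then costs at least

$$32^2+16^2+8^2+4^2+4\cdot2^2=1376.$$

On the other hand, (6) gives

$$\gamma=32^2+16^2+8^2+4^2+2^2+4\cdot1^2+\Lambda_3=1368+\Lambda_3.$$

For small $\eta$ we have $\Lambda_3<8$, and the original OCP is infeasible. This refutes [1, Theorem 1] as printed.

**(ii) The fallback can recur forever.** Take

$$F(x,u)=x+u,\quad \mathcal U=[-5,5],\quad K=-1,\quad L=1/3,\quad L_r=1,$$

$$Q=1,\quad R=3,\quad P=4,\quad N_0=2,\quad f=2,\quad r=10,\quad \eta=3,\quad x(0)=6.$$

Then $\mathcal X^r=[-5,5]$, $q=0$ and $\phi=8$, so Assumptions 1–3 hold. In the variables $(y,z)=(\hat x_1,\hat x_2)$, the OCP minimizes the strictly convex function

$$36+3(y-6)^2+y^2+3(z-y)^2+4z^2$$

subject to $|z|\le1$ and the input bounds. At the feasible point $(3,1)$ the gradient is $(0,-4)$, so this point is the unique minimizer. It has $u_0=-3$ and $s_0=63$.

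Since $\Lambda_1\ge\phi^2=64>s_0$, the fallback is used for every $\sigma\in(0,1)$, and $\gamma_1>J_0$. The disturbance $w=3$ returns the state to $6$. The horizon is unchanged, and the same plan is again feasible and optimal. With $w\equiv3$, the state thus stays at $6\notin\mathcal X^r$ forever, although every OCP is feasible. This refutes [1, Theorem 2] as printed.

One may instead read [1] as assuming that (11) always holds at $h=1$, as its proof does. The fallback then never occurs, and Theorem 2 gives the claimed conclusion on every run.

## 6 Conclusions

One induction on consecutive candidates and one summation suffice to analyze the self-triggered DMPC algorithm of [1]. With a safeguard after large horizon reductions, the OCP is recursively feasible. The state reaches the terminal region and remains there exactly on the runs with finitely many fallbacks. Condition (14) excludes the fallback but is conservative, and a sharper condition of this kind is left for future work.
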